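# The Limit of Online Anchored Watermarking Is the Rate–Distortion Function

Claude

*Autonomous unpublished manuscript*

## Abstract

An anchored watermark is detected with the help of a public model, the anchor, that approximates the watermarked model. Huang et al. (2026) found the best e-value when the seeds are drawn from the anchor and every next-token distribution lies in a small ball around it. Their growth rate equals a value of Shannon's rate–distortion function, and we ask why.

Suppose that the model is within distance $D$ of the anchor on average over the text, in an arbitrary optimal transport cost. Total variation and KL divergence are special cases. We prove that detection at level $\alpha$ takes $(1+o(1))\log(1/\alpha)/R(D)$ tokens, where $R$ is the rate–distortion function of the anchor. The lower bound is a strong converse against all keys, all online distortion-free generators and all sequential tests. One scheme attains it for every $D$, and the optimal one-step e-value is essentially unique.

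For autoregressive anchors we find the exact minimax evidence at every finite length. If the generator may look $k$ tokens ahead, the limit rises towards the *causal* rate–distortion function of Neuhoff and Gilbert, with a worst-case gap of $(1+o(1))(\log k)/k$.

## 1 Introduction

A statistical watermark makes the output of a language model depend on a secret key, and a detector holding the key tests for that dependence (Aaronson, 2022; Kirchenbauer et al., 2023). The detector usually cannot run the watermarked model. It can often run a smaller public model, the *anchor*, whose predictions are similar. Huang et al. (2025) exploit this by drawing seeds from the anchor and coupling them to the tokens by speculative decoding. Huang et al. (2026) then found the best e-value for such seeds. If the anchor $p_0$ lives on $n$ tokens and every next-token distribution is within $\ell_1$ distance $\delta<\min_v p_0(v)$ of it, evidence accumulates at the rate

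$$
J^*=H(p_0)+\Big(1-\frac\delta2\Big)\log\Big(1-\frac\delta2\Big)+\frac\delta2\log\frac{\delta}{2(n-1)}. \tag{1}
$$

This leaves two matters open. The first is optimality. The seed law is fixed in advance, and the lower bound on the stopping time covers only products of one fixed e-value. Other keys, generators with memory, or other tests might do better. The second is scope. The hypothesis forces $\delta<1/n$, the anchor does not depend on the context, and it must be accurate at every token. A real anchor is accurate only on average.

Formula (1) suggests a way to address both. It is Erokhin's (1958) expression for the rate–distortion function of $p_0$ at Hamming distortion $\delta/2$. This is unexpected, because that function describes the compression of long blocks, while the watermark handles one token at a time and compresses nothing. We therefore ask:

> *Is the rate–distortion function of the anchor the limit of watermark detection, over all keys, generators and tests?*

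We show that it is, provided that mismatch is averaged over the text and the generator works online. No lower bound on the anchor's probabilities is needed, and Hamming distortion can be replaced by any integrable cost.

**Theorem 1.1** (Informal version of Theorems 4.1, 4.4, 4.5 and 4.7). *Let the average transport distance from the anchor to the next-token distributions be at most $D$.*

1. *Over all online distortion-free watermarks, the optimal worst-case log-growth rate is $R(D)$, and the optimal stopping time is $(1+o(1))\log(1/\alpha)/R(D)$.*
2. *For a context-dependent anchor, the minimax evidence is given exactly by a Bellman recursion.*
3. *With unbounded lookahead, $R$ is replaced by the causal rate–distortion function.*

Causality thus changes sides: the causal watermarker attains the rate of the noncausal compressor, and the noncausal watermarker attains the rate of the causal compressor.

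The main step is the converse. The usual entropy bound cannot give it, since every admissible model may have entropy rate well above $R(D)$. We instead construct an adversary that uses the Gumbel-max trick against the watermarker. It turns the optimal test channel into a random quantizer and plays the law of the quantized anchor. Against this adversary, no key carries more information about the token than a sample of the anchor does.

### 1.1 Related works

**Optimal watermarks.** Huang et al. (2023) and He et al. (2026) determine optimal Type II errors when the generator holds the law of the whole text. Li et al. (2025) and Lattimore (2026) optimize the detector for a given sampler. Tsur et al. (2025) design optimal transport samplers for a difference-of-means criterion and recover Gumbel-max sampling as one of them. Su et al. (2026) bound the e-power of any scheme by the entropy and build e-processes from pivotal statistics. Chen et al. (2026) watermark pairs of tokens jointly, which is a form of lookahead.

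Two papers are closest to ours. From Huang et al. (2026) we take the anchored game, the adaptive adversary and the stopping-time criterion. Gilani et al. (2026) assume that the next-token distributions are i.i.d. with a known law. They express the multi-bit capacity as a maximum of mutual information over all seeds, and evaluate it when each distribution is uniform on a uniformly random pair of tokens. We evaluate that maximum for a family of laws that contains a least favorable one for every anchor and every cost.

**Rate–distortion theory and Gumbel variables.** The validity of our e-value is the classical optimality condition for the rate–distortion function (Blahut, 1972; Csiszár, 1974). Our adversary's quantizer is the functional representation of Li and El Gamal (2018), who use it for achievability in channel simulation. The logarithmic loss in Theorem 4.7 parallels the logarithmic term in their lemma. The link between Gumbel noise, entropy and optimal transport is standard in discrete choice (Galichon and Salanié, 2022), and recursions like ours occur in dynamic rational inattention (Steiner et al., 2017). The ingredient we have not found elsewhere is Lemma A.2(iii): in the Gumbel representation of a channel, the input is the most informative variable about the output among all variables independent of the noise.

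## 2 Preliminaries

The vocabulary $\mathcal V$ has $n\ge2$ tokens, and $\Delta(\mathcal V)$ is its simplex. Logarithms are natural unless we speak of bits.

### 2.1 Online watermarks and sequential tests

**Definition 2.1** (Online watermark). An online watermark consists of a random key $K$, with any law on a standard Borel space, and sampling kernels $w_t(v_t\mid K,q_{\le t},v_{<t})$. It must be distortion-free: for all $t$, all $q_1,\dots,q_t\in\Delta(\mathcal V)$ and all tokens $v_1,\dots,v_t$,

$$
\mathbb E_K\prod_{i\le t}w_i(v_i\mid K,q_{\le i},v_{<i})=\prod_{i\le t}q_i(v_i). \tag{2}
$$

Equation (2) says that every autoregressive model is reproduced exactly on average over the key. The generator sees the whole key from the start, may reuse it, and remembers everything. It learns $q_t$ only at step $t$. Private randomness of the generator or detector can be included in $K$.

**Definition 2.2** (E-values and tests). An e-value for texts of length $T$ is a function $E_T(v_{\le T},K)\ge0$ with $\mathbb E_K E_T(v_{\le T},K)\le1$ for every fixed text. A level-$\alpha$ test is a stopping time $\tau$ for the filtration $\sigma(K,V_{\le t})$ with $\mathbb P_K(\tau<\infty)\le\alpha$ for every fixed text. The test declares a watermark at time $\tau$.

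The null hypothesis therefore contains every text that is independent of the key. We obtain tests from Ville's inequality: a nonnegative supermartingale that starts at one ever reaches $1/\alpha$ with probability at most $\alpha$.

### 2.2 Rate–distortion functions and Gumbel variables

Let $S\sim p_0$ take values in a standard Borel space $\mathcal S$. Let $c:\mathcal V\times\mathcal S\to[0,\infty)$ be a measurable cost such that $\min_v c(v,s)=0$ for all $s$ and $\bar c(S)=\max_v c(v,S)$ is integrable. For a channel $\kappa(v\mid s)$, write $I(\kappa)=I(S;V)$ and $d(\kappa)=\mathbb E\,c(V,S)$. The rate–distortion function (Shannon, 1959) and its Lagrangian are

$$
R(D)=\min_{d(\kappa)\le D}I(\kappa),
$$

$$
F(\lambda)=\min_\kappa\{I(\kappa)+\lambda d(\kappa)\}=\min_{\nu\in\Delta(\mathcal V)}\mathbb E\Big[-\log\sum_v\nu(v)\exp(-\lambda c(v,S))\Big]. \tag{3}
$$

Throughout, $0<D<D_{\max}:=\min_v\mathbb E\,c(v,S)$. Then $R(D)>0$, and there is a *slope* $\lambda>0$ with $R(D)=F(\lambda)-\lambda D$. These standard facts are proved in Lemma F.1.

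A *Gumbel vector* $G$ has independent coordinates with distribution function $\exp(-\exp(-u))$. Each coordinate has mean $\gamma$, Euler's constant, and second moment less than $2$. For every probability vector $r$,

$$
\arg\max_v\{\log r(v)+G_v\}\sim r,\qquad \max_v\{\log r(v)+G_v\}\ \text{is standard Gumbel}. \tag{4}
$$

The maximizer is almost surely unique. We break ties by a fixed order.

## 3 Problem Formulation

**Anchor.** An anchor is a pair $(p_0,c)$ as in Section 2.2, known to both parties. The basic case is $\mathcal S=\mathcal V$ with the Hamming cost $c(v,s)=\mathbf 1\{v\ne s\}$. A distance between token embeddings is another natural cost.

**Target distribution.** The *mismatch* of a next-token distribution $q$ is its transport distance from the anchor,

$$
W(q)=\min\{\mathbb E\,c(V,S):\ V\sim q,\ S\sim p_0\}.
$$

For the Hamming cost, $W(q)=\frac12\|q-p_0\|_1$. Section 5.2 shows that KL divergence also has this form.

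**Generator.** Any watermark in Definition 2.1 may compete. The one we prove optimal is the *anchored generator*. At each step it draws a fresh seed $S_t\sim p_0$ and samples $V_t$ from a coupling that attains $W(q_t)$. Such a coupling exists by Lemma F.1. It can be chosen measurably in $q_t$ by the measurable selection theorem for optimal plans with continuous nonnegative cost (Villani, 2009, Corollary 5.22), after identifying $s$ with its cost vector.

**E-value.** For a minimizer $\nu$ in (3), the *anchored e-value* is

$$
e_\lambda(v,s)=\frac{\exp(-\lambda c(v,s))}{\sum_u\nu(u)\exp(-\lambda c(u,s))}. \tag{5}
$$

### 3.1 Robust log-optimality

A *one-step watermark* is a triple $(Z,w,e)$. The seed $Z$ has any law, the kernel satisfies $\mathbb E\,w(v\mid Z,q)=q(v)$, and the e-value satisfies $\mathbb E\,e(v,Z)\le1$ for all $v$. Its growth rate at $q$ is

$$
J(q)=\mathbb E\sum_v w(v\mid Z,q)\log e(v,Z)\in[-\infty,\infty).
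$$

**Problem 3.1** (Robust log-optimality). Determine

$$
C(D)=\sup_{(Z,w,e)}\ \inf_{\pi:\ \mathbb E_{q\sim\pi}W(q)\le D}\ \mathbb E_{q\sim\pi}J(q),
$$

where $\pi$ ranges over laws on $\Delta(\mathcal V)$.

One may read $\pi$ as the empirical law of the next-token distributions along a text.

### 3.2 Stopping time

An adversary $\mathcal A$ chooses $q_t$ from the earlier tokens and its own coins. Against the anchored generator it may also see the earlier seeds. It has *budget* $D$ if, for some constant $b$, almost surely

$$
\sum_{i\le t}W(q_i)\le tD+b\qquad\text{for all }t. \tag{6}
$$

The adversary of Huang et al. (2026) has budget $\delta/2$ for the Hamming cost. Ours may also carry unused tolerance over to later tokens.

**Problem 3.2** (Sample efficiency). Determine

$$
\mathrm{SC}(D)=\inf\ \sup_{\mathcal A}\ \liminf_{\alpha\to0}\frac{\mathbb E_{\mathcal A}[\tau_\alpha]}{\log(1/\alpha)}.
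$$

The infimum is over online watermarks and level-$\alpha$ tests, both of which may depend on $\alpha$. The supremum is over adversaries with budget $D$.

### 3.3 Context-dependent anchors and lookahead

Now give each prefix $x$ of length $|x|<T$ its own anchor $(p_x,c_x)$, with mismatch $W_x$. A *model* $Q$ assigns a next-token distribution $q_x$ to each prefix. Its total mismatch is

$$
\mathcal W(Q)=\mathbb E_Q\sum_{t\le T}W_{V_{<t}}(q_{V_{<t}}).
$$

A generator has *lookahead* $k$ if, at prefix $x$, it may read $q_{xy}$ for all continuations with $|y|<k$. It remembers what it has read, and it must reproduce every model exactly on average over the key. Online generators are the case $k=1$.

**Problem 3.3** (Minimax evidence). For $\lambda>0$, determine

$$
\Phi_{T,k}(\lambda)=\sup\ \inf_Q\ \big\{\mathbb E_Q\log E_T+\lambda\mathcal W(Q)\big\},
$$

where the supremum is over watermarks with lookahead $k$ and their e-values.

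This is the best constant $A$ in a guarantee $\mathbb E_Q\log E_T\ge A-\lambda\mathcal W(Q)$ that holds for all models at once.

## 4 Theoretical Results

We solve the one-step problem first, then pass to stopping times, context-dependent anchors and lookahead. The proofs are in the appendices.

### 4.1 Optimal log-growth rate

**Theorem 4.1** (Log-growth rate). *Let $\lambda$ be a slope at $D$. Let $\nu$ be the output law of a channel attaining $R(D)$, and use this $\nu$ in (5). Then*

$$
C(D)=R(D).
$$

*The anchored generator with the e-value $e_\lambda$ attains this value, and its growth rate is*

$$
J(q)=F(\lambda)-\lambda W(q)\qquad\text{for every }q\in\Delta(\mathcal V). \tag{7}
$$

*Moreover, if a one-step watermark $(Z,w,e)$ attains $C(D)$, then the random vectors $(e(v,Z))_{v\in\operatorname{supp}\nu}$ and $(e_\lambda(v,S))_{v\in\operatorname{supp}\nu}$ have the same law.*

The last statement shows that seeding with the anchor is essentially necessary. On the support of $\nu$, an optimal detector must score tokens as if its seed were a sample of the anchor.

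**Remark 4.2** (Relationship to Huang et al., 2026). Under their assumptions, $R(\delta/2)=J^*$ and $e_\lambda$ is their e-value (Proposition 5.1). So their scheme keeps its rate against our stronger adversary, and against that adversary no other watermark beats it.

Averaging is essential to this converse. If $W(q)\le D$ is imposed at every step and the seed is free, then $R(D)$ is only a lower bound, and we do not determine the optimum. For example, take the uniform anchor on two tokens with the Hamming cost. Let the seed be blank with probability $2D$ and a uniform token otherwise. Output the seed unless it is blank, and use the blanks to match $q$. Score $2$ for a match, $1$ for a blank and $0$ otherwise. The growth rate is $(1-2D)\log2>R(D)$ inside the ball, but it is $-\infty$ at every $q$ outside.

**Remark 4.3** (Relationship to Gilani et al., 2026). For i.i.d. distributions $q\sim\pi$, their capacity is the maximum of $I(Z;V)$ over all seeds and distortion-free samplers. The proof of Theorem 4.1 shows that the minimum of this capacity over $\{\pi:\mathbb E_\pi W\le D\}$ is $R(D)$, and it exhibits a minimizer.

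### 4.2 Sample efficiency

Let $\lambda_1,\lambda_2,\dots$ enumerate the positive rationals. For the anchored generator, define

$$
\tau^*_\alpha=\inf\Big\{t:\ \sum_{j\ge1}2^{-j}\prod_{i\le t}e_{\lambda_j}(V_i,S_i)\ge\frac1\alpha\Big\}.
$$

Neither the generator nor this test depends on $D$.

**Theorem 4.4** (Expected stopping time). *We have $\mathrm{SC}(D)=1/R(D)$. More precisely:*

- **Lower bound (strong converse).** *For every $\varepsilon\in(0,1)$ there are $\alpha_0>0$ and an adversary with budget $D$, which ignores both key and text, with the following property. For every $\alpha<\alpha_0$, every online watermark and every level-$\alpha$ test $\tau$,*
$$
\mathbb P\Big(\tau\le\frac{\log(1/\alpha)}{R(D)+\varepsilon}\Big)\le\varepsilon .
$$
- **Upper bound (achievability).** *The test $\tau^*_\alpha$ has level $\alpha$. Against every adversary with budget $D$,*
$$
\limsup_{\alpha\to0}\frac{\mathbb E[\tau^*_\alpha]}{\log(1/\alpha)}\le\frac1{R(D)}.
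$$

Correlated seeds, key reuse, generator memory and non-product tests therefore give no first-order gain. They do not help even if one asks only for a small fixed probability of detection.

### 4.3 Autoregressive anchors

When the anchor depends on the context, a model can spend its mismatch on steering the text towards contexts that are hard to watermark. The optimal detector must account for this. Set $\Phi(x)=0$ for $|x|=T$, and for shorter prefixes set

$$
\Phi(x)=\min_{\nu\in\Delta(\mathcal V)}\ \mathbb E_{S\sim p_x}\Big[-\log\sum_v\nu(v)\exp\big(-\lambda c_x(v,S)-\Phi(xv)\big)\Big]. \tag{8}
$$

**Theorem 4.5** (Exact minimax evidence). *For every family of anchors, every $T$ and every $\lambda>0$,*

$$
\Phi_{T,1}(\lambda)=\Phi(\varnothing).
$$

*The value is attained by the anchored generator with independent seeds $S_x\sim p_x$ and the product, along the text, of the e-values*

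$$
e_x(v,s)=\frac{\exp(-\lambda c_x(v,s)-\Phi(xv))}{\sum_u\nu_x(u)\exp(-\lambda c_x(u,s)-\Phi(xu))},
$$

*where $\nu_x$ attains (8). This scheme has $\mathbb E_Q\log E_T=\Phi(\varnothing)-\lambda\mathcal W(Q)$ for every model $Q$.*

For a fixed anchor the theorem gives $\Phi_{T,1}(\lambda)=TF(\lambda)$, with no lower-order term.

**Remark 4.6** (Greedy e-values can be suboptimal). By (7), the product of the one-step optimal e-values guarantees only the minimum over texts of $\sum_tF_{v_{<t}}(\lambda)$, where $F_x$ is (3) for the anchor at $x$. Take $T=2$, two tokens and the Hamming cost. Let the anchor be uniform at the root and after token $0$, and a point mass after token $1$. As $\lambda\to\infty$, the greedy guarantee tends to $\log2$, whereas $\Phi(\varnothing)$ tends to $\frac32\log2$.

### 4.4 Lookahead

Return to a fixed anchor, and let

$$
\bar F(\lambda)=\inf_q\{H(q)+\lambda W(q)\}.
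$$

This is (3) with mutual information replaced by output entropy, that is, the Lagrangian of entropy-coded scalar quantization. Neuhoff and Gilbert (1982) showed that time-sharing such quantizers is optimal among causal codes for a memoryless source. Hence $\bar F$ is the Lagrangian of their causal rate–distortion function. We use their theorem only for this interpretation.

**Theorem 4.7** (Lookahead). *For every anchor and all $T$, $k$ and $\lambda$,*

$$
T\bar F(\lambda)-\Big\lceil\frac Tk\Big\rceil\big(\log(2+k\log n)+2\big)\ \le\ \Phi_{T,k}(\lambda)\ \le\ T\bar F(\lambda). \tag{9}
$$

*For the uniform anchor with the Hamming cost and $\lambda=\frac n{n-1}\log n$, every integer $m\ge1$ gives*

$$
\Phi_{T,k}(\lambda)\le T\bar F(\lambda)-\Big\lfloor\frac T{k+m}\Big\rfloor(\log m-4). \tag{10}
$$

Take $m=\lceil k/\log k\rceil$, let $T\to\infty$, and then let $k\to\infty$ with $n$ fixed. The gap per token in this example is $(1+o(1))(\log k)/k$. So the loss in (9) is sharp, including its leading constant, even for generators with a sliding window.

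The gain from lookahead can be large. For the uniform anchor on two tokens, the online rate is $1-h_2(D)$ bits, where $h_2$ is the binary entropy. With unbounded lookahead it is $1-2D$ bits. At $D=0.15$ these are $0.39$ and $0.70$ bits per token.

## 5 Examples

### 5.1 Total variation

**Proposition 5.1.** *Let $c$ be the Hamming cost, let $p_0(1)\ge\dots\ge p_0(n)$, and let $0<D<1-p_0(1)$. Define $\eta\in(0,p_0(2))$ by $\sum_{s\ge2}\min\{p_0(s),\eta\}=D$. Then $\lambda=\log\frac{1-D}\eta$ is a slope at $D$, and*

$$
e_\lambda(v,s)=\frac{(1-D)\mathbf 1\{v=s\}+\eta\,\mathbf 1\{v\ne s\}}{\max\{p_0(s),\eta\}},
$$

$$
R(D)=(1-D)\log(1-D)+D\log\eta-\sum_sp_0(s)\log\max\{p_0(s),\eta\}.
$$

The expression for $R$ is Erokhin's. The anchored generator here is speculative decoding. When $D\le(n-1)p_0(n)$ we have $\eta=D/(n-1)$, which recovers (1) with $\delta=2D$.

Beyond that range, the rate depends on the tokens below $\eta$ only through their total mass. Suppose that the four largest anchor probabilities are $\frac12,\frac14,\frac18,\frac1{16}$ and that $D=\frac14$. Then $\eta=\frac1{16}$, and the optimal rate is $0.56$ bits per token, however large the vocabulary is.

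### 5.2 KL divergence

The accuracy of a language model is usually measured by log-loss, which corresponds to KL mismatch.

**Proposition 5.2.** *Let $p\in\Delta(\mathcal V)$ have full support. Let $S$ be a Gumbel vector, and put*

$$
c(v,s)=\max_u\{\log p(u)+s_u\}-\log p(v)-s_v .
$$

*Then $W(q)=\mathrm{KL}(q\|p)$, Gumbel-max sampling from $q$ is an optimal coupling, and*

$$
e_\lambda(v,s)=\frac{p(v)^\lambda\exp(\lambda s_v)}{\sum_u\nu(u)\,p(u)^\lambda\exp(\lambda s_u)}.
$$

For an autoregressive anchor $P$ with full support, the chain rule gives $\mathcal W(Q)=\mathrm{KL}(Q\|P)$. Theorem 4.5 then shows that the Gumbel-max sampler of Aaronson (2022) is exactly minimax optimal among online watermarks under a KL penalty. This holds for every such anchor, every length and every $\lambda$. Only the detector needs to know the anchor.

### 5.3 Any watermark as an anchor

Because the cost is arbitrary, any e-value can itself serve as a cost. This determines how much a given watermark can be improved at all $q$ simultaneously.

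**Corollary 5.3.** *Let $(Z,w,e)$ be a one-step watermark with $\mathbb E|\log e(v,Z)|<\infty$ for all $v$, whose coupling maximizes $\mathbb E\log e$ for each $q$. Let $J$ be its growth rate. Then*

$$
\sup_{J'}\ \inf_q\ \{J'(q)-J(q)\}=\min_{\nu}\ \mathbb E\Big[-\log\sum_v\nu(v)e(v,Z)\Big],
$$

*where $J'$ ranges over the growth rates of all one-step watermarks. The value is zero if and only if $\sum_v\nu(v)e(v,Z)=1$ almost surely for some $\nu\in\Delta(\mathcal V)$.*

The best uniform improvement is obtained by dividing $e$ by $\sum_v\nu(v)e(v,Z)$ for a minimizing $\nu$. Changing the seed or the sampler adds nothing to it.

## 6 Discussions

The agreement between (1) and Erokhin's formula is an instance of a general identity. When mismatch is averaged over the text, the rate–distortion function is the exact limit of online watermark detection, and the measure of mismatch selects the sampler. Total variation selects speculative decoding, and KL divergence selects Gumbel-max sampling.

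Our results assume ideal random keys and unedited text, and we have not run experiments. The recursion (8) ranges over all prefixes, so it must be approximated unless the anchor has few states. The exact rate for a fixed lookahead $k\ge2$ remains open.

## References

- S. Aaronson (2022). My AI safety lecture for UT Effective Altruism. *Shtetl-Optimized*.
- R. Blahut (1972). Computation of channel capacity and rate-distortion functions. *IEEE Trans. Inf. Theory* 18.
- R. Chen, Z. Hu, D. Lu, X. Cui, G. Milis, Y. Wu, J. Du, H. Huang (2026). TTMark: Pairwise distortion-free watermarking beyond single-token entropy. arXiv:2609.36372.
- I. Csiszár (1974). On an extremum problem of information theory. *Studia Sci. Math. Hungar.* 9.
- V. Erokhin (1958). ε-entropy of a discrete random variable. *Theory Probab. Appl.* 3.
- A. Galichon, B. Salanié (2022). Cupid's invisible hand: Social surplus and identification in matching models. *Rev. Econ. Stud.* 89.
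- A. Gilani, S. Vithana, C. X. Long, O. Kosut, L. Sankar, F. P. Calmon (2026). ArcMark: Distortion-free multi-byte LLM watermark via optimal transport. arXiv:2602.07235.
- H. He, Y. Liu, Z. Shen, Z. Wang, Y. Mao, Y. Bu (2026). Fundamental limits of statistical watermarking for LLMs with fixed and optimizable common randomness. arXiv:2611.19305.
- B. Huang et al. (2023). Towards optimal statistical watermarking. arXiv:2312.07930.
- B. Huang et al. (2025). Watermarking using semantic-aware speculative sampling: From theory to practice.
- B. Huang, E. Xu, K. Ramchandran, J. Jiao, M. I. Jordan (2026). Towards anytime-valid statistical watermarking. arXiv:2602.17608.
- J. Kirchenbauer et al. (2023). A watermark for large language models. *ICML*.
- T. Lattimore (2026). Refined detection for Gumbel watermarking. arXiv:2603.30017.
- C. T. Li, A. El Gamal (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory* 64.
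- X. Li, F. Ruan, H. Wang, Q. Long, W. J. Su (2025). A statistical framework of watermarks for large language models: Pivot, detection efficiency and optimal rules. *Ann. Statist.* 53.
- D. Neuhoff, R. Gilbert (1982). Causal source codes. *IEEE Trans. Inf. Theory* 28.
- C. Shannon (1959). Coding theorems for a discrete source with a fidelity criterion. *IRE Nat. Conv. Rec.*
- J. Steiner, C. Stewart, F. Matějka (2017). Rational inattention dynamics: Inertia and delay in decision-making. *Econometrica* 85.
- W. Su, R. Wang, Z. Zhao (2026). Online LLM watermark detection via e-processes. arXiv:2602.14286.
- D. Tsur, C. X. Long, et al. (2025). HeavyWater and SimplexWater: Distortion-free LLM watermarks for low-entropy distributions. arXiv:2506.06409.
- C. Villani (2009). *Optimal Transport: Old and New*. Springer.

## A Proof of Theorem 4.1

*Proof.* Let $\kappa$ attain $R(D)$, with output law $\nu$. By Lemma F.1, $\nu$ is a minimizer in (3), $\kappa(v\mid s)=\nu(v)e_\lambda(v,s)$, and $\mathbb E\,e_\lambda(v,S)\le1$ for every $v$.

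*Achievability.* Under an optimal coupling of $q$ and $p_0$,

$$
\mathbb E\log e_\lambda(V,S)=-\lambda\,\mathbb E\,c(V,S)-\mathbb E\log\sum_u\nu(u)\exp(-\lambda c(u,S))=F(\lambda)-\lambda W(q).
$$

This is (7). The calculation is valid for every $\lambda>0$ and every minimizer $\nu$ in (3). Averaging over a feasible $\pi$ gives at least $F(\lambda)-\lambda D=R(D)$.

*Converse.* Build the random distribution $q_G$ from $\kappa$ as in Lemma A.2, and let $\pi$ be its law. By part (i) of that lemma, $\pi$ is feasible. Given any one-step watermark, draw $Z$ independently of $G$, and draw $V\sim w(\cdot\mid Z,q_G)$. Since $w$ is distortion-free, $V$ has law $q_G$ given $G$. Lemmas A.1 and A.2(iii) give

$$
\mathbb E_\pi J(q)=\mathbb E\log e(V,Z)\le I(Z;V)\le I(\kappa)=R(D).
$$

*Uniqueness.* For an optimal watermark both inequalities are equalities. The first gives $\nu(v)e(v,Z)=\mathbb P(V=v\mid Z)$ almost surely for all $v$. The second shows that this random vector has the law of $(\kappa(v\mid S))_v=(\nu(v)e_\lambda(v,S))_v$. Divide by $\nu(v)$ on the support of $\nu$. ∎

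### A.1 Supporting lemmas

**Lemma A.1** (Evidence is at most information). *Let $V$ take finitely many values and have law $\nu$. Let $Z$ be any random variable, and let $e\ge0$ satisfy $\mathbb E\,e(v,Z)\le1$ for all $v$. Then $\mathbb E\log e(V,Z)\le I(Z;V)$. Equality implies $\nu(v)e(v,Z)=\mathbb P(V=v\mid Z)$ almost surely for all $v$.*

*Proof.* Put $r(v\mid Z)=\mathbb P(V=v\mid Z)$ and $X=\nu(V)e(V,Z)/r(V\mid Z)$. Then

$$
\mathbb EX=\sum_v\nu(v)\,\mathbb E\big[e(v,Z)\mathbf 1\{r(v\mid Z)>0\}\big]\le1 .
$$

Hence $\mathbb E\log e(V,Z)-I(Z;V)=\mathbb E\log X\le\mathbb EX-1\le0$. Equality forces $X=1$ almost surely, which is the claimed identity where $r>0$. It also forces $\mathbb EX=1$, so $\nu(v)e(v,Z)$ vanishes almost surely where $r=0$. ∎

**Lemma A.2** (Gumbel quantizer). *Let $\kappa$ be any channel from $\mathcal S$ to $\mathcal V$, with output law $\nu$. For $g\in\mathbb R^{\mathcal V}$, define*

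$$
f_g(s)=\arg\max_v\{\log\kappa(v\mid s)+g_v\},\qquad q_g=\text{the law of }f_g(S).
$$

*Let $G$ be a Gumbel vector, and let $V$ have law $q_G$ given $G$. Then:*

*(i) $V\sim\nu$ and $\mathbb E\,W(q_G)\le d(\kappa)$.*

*(ii) $\mathbb E[G_V+\log\nu(V)]=\gamma-I(\kappa)$.*

*(iii) If $Z$ is independent of $G$, then $I(Z;V)\le I(\kappa)$. If equality holds, the random vectors $\mathbb P(V=\cdot\mid Z)$ and $\kappa(\cdot\mid S)$ have the same law.*

*Proof.* Parts (i) and (ii) depend only on the law of $(G,V)$. To prove them we may therefore take $V=f_G(S)$, with $S$ independent of $G$.

By (4), $V$ has law $\kappa(\cdot\mid S)$ given $S$, so $V\sim\nu$. For each $g$, the pair $(f_g(S),S)$ couples $q_g$ with $p_0$. Thus $\mathbb E\,W(q_G)\le\mathbb E\,c(f_G(S),S)=d(\kappa)$, which proves (i).

By (4) again, $G_V+\log\kappa(V\mid S)$ is standard Gumbel and has mean $\gamma$. Subtracting $\mathbb E\log\frac{\kappa(V\mid S)}{\nu(V)}=I(\kappa)$ proves (ii). All terms are integrable because $\mathcal V$ is finite.

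For (iii), let $(Z,G,V)$ have any joint law with the stated properties. Put $r(v\mid Z)=\mathbb P(V=v\mid Z)$ and $M=\max_v\{\log r(v\mid Z)+G_v\}$. Since $Z$ is independent of $G$, (4) shows that $M$ is standard Gumbel. By the definition of $M$,

$$
\log\frac{r(V\mid Z)}{\nu(V)}\le M-\big(G_V+\log\nu(V)\big). \tag{11}
$$

Taking expectations and using (ii) gives $I(Z;V)\le\gamma-(\gamma-I(\kappa))=I(\kappa)$.

If equality holds, then (11) is an equality almost surely, so $V=\arg\max_v\{\log r(v\mid Z)+G_v\}$. Condition on $G=g$ and use the independence of $Z$ and $G$. For almost every $g$, the variable $\arg\max_v\{\log r(v\mid Z)+g_v\}$ has law $q_g$. By definition, so does $\arg\max_v\{\log\kappa(v\mid S)+g_v\}$. Lemma A.3 completes the proof. ∎

The next lemma is a standard identification argument for random utility models.

**Lemma A.3** (Identification). *Let $r$ and $r'$ be random elements of $\Delta(\mathcal V)$. Suppose that $\arg\max_v\{\log r(v)+g_v\}$ and $\arg\max_v\{\log r'(v)+g_v\}$ have the same law for Lebesgue-almost every $g$. Then $r$ and $r'$ have the same law.*

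*Proof.* By Fubini's theorem, ties have probability zero for almost every $g$. For such $g$, the probability that the maximizer is $v$ equals

$$
\mathbb P\Big(r(v)>0,\ \frac{r(u)}{r(v)}<\exp(g_v-g_u)\ \text{for all }u\ne v\Big).
$$

This is the left-continuous distribution function of the ratio vector $(r(u)/r(v))_{u\ne v}$ on the event $\{r(v)>0\}$. The functions for $r$ and $r'$ agree almost everywhere on $(0,\infty)^{n-1}$, hence everywhere by left-continuity. The ratios determine $r$, so the two laws agree on $\{r(v)>0\}$. These sets cover the simplex. ∎

## B Proof of Theorem 4.4

*Proof.* Write $R=R(D)$. The strong converse gives $\mathbb E\tau\ge(1-\varepsilon)\log(1/\alpha)/(R+\varepsilon)$, so the two bounds together imply $\mathrm{SC}(D)=1/R$.

**Lower bound.**

*Step 1: the adversary.* Since the rate–distortion function is continuous at $D$, there is a channel $\kappa$ with $d(\kappa)<D$ and $I(\kappa)\le R+\varepsilon/3$. Let $\nu$ be its output law. Let $G^1,G^2,\dots$ be independent Gumbel vectors, independent of the key. The adversary $\mathcal A'$ plays $q_t=q_{G^t}$, as defined in Lemma A.2.

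The variables $W(q_t)$ are i.i.d. and bounded, with mean less than $D$. By the strong law, $\sup_t\sum_{i\le t}(W(q_i)-D)$ is almost surely finite. Choose $b\ge0$ so that this supremum exceeds $b$ with probability at most $\varepsilon/2$.

Let $\mathcal A$ follow $\mathcal A'$ until the first step that would violate (6). From that step on it plays the law of $\arg\min_vc(v,S)$, which has zero mismatch. Then $\mathcal A$ has budget $D$, and it agrees with $\mathcal A'$ forever with probability at least $1-\varepsilon/2$.

Put $T=\lfloor\log(1/\alpha)/(R+\varepsilon)\rfloor$. It remains to show that, under $\mathcal A'$, $\mathbb P(\tau\le T)\to0$ as $\alpha\to0$, uniformly over watermarks and tests.

*Step 2: two i.i.d. sequences.* Fix an online watermark, and let $r_t(v)=\mathbb P(V_t=v\mid K,V_{<t})$ under $\mathcal A'$. Define

$$
M_t=\max_v\{\log r_t(v)+G^t_v\},\qquad X_t=G^t_{V_t}+\log\nu(V_t).
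$$

Because the generator is online, $G^t$ is independent of $(K,V_{<t},G^{<t})$. That triple determines $r_t$ and $M_1,\dots,M_{t-1}$. By (4), the $M_t$ are therefore i.i.d. standard Gumbel.

Because the generator satisfies (2), the tokens are independent given all the $G^t$, with laws $q_{G^t}$. So the pairs $(G^t,V_t)$ are i.i.d. By Lemma A.2(ii), the $X_t$ are i.i.d. with mean $\gamma-I(\kappa)$.

The two sequences may depend on each other, but the law of each is the same for every watermark. As in (11),

$$
L_T:=\sum_{t\le T}\log\frac{r_t(V_t)}{\nu(V_t)}\le\sum_{t\le T}M_t-\sum_{t\le T}X_t .
$$

With $a=T(R+2\varepsilon/3)$, it follows that

$$
\mathbb P(L_T>a)\le\mathbb P\Big(\frac1T\sum_{t\le T}M_t>\gamma+\frac\varepsilon6\Big)+\mathbb P\Big(\frac1T\sum_{t\le T}X_t<\gamma-I(\kappa)-\frac\varepsilon6\Big)=:\rho_T .
$$

The number $\rho_T$ does not depend on the watermark, and $\rho_T\to0$ by the weak law.

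*Step 3: change of measure.* Let $\mathbb P_0$ make the tokens i.i.d. with law $\nu$, independently of $K$. On $\sigma(K,V_{\le T})$, the likelihood ratio of $\mathbb P$ to $\mathbb P_0$ is $\exp(L_T)$. A level-$\alpha$ test has $\mathbb P_0(\tau\le T)\le\alpha$. Hence

$$
\mathbb P(\tau\le T)\le\alpha\exp(a)+\rho_T\le\exp(-T\varepsilon/3)+\rho_T .
$$

The right side tends to zero as $\alpha\to0$, as required.

**Upper bound.** Fix a text. The seeds are independent and $\mathbb E\,e_\lambda(v,S)\le1$, so the mixture defining $\tau^*_\alpha$ is a nonnegative supermartingale starting at one. Ville's inequality gives level $\alpha$.

Now fix an adversary satisfying (6), and fix $\lambda=\lambda_j$ with $\mu:=F(\lambda)-\lambda D>0$. Put $Y_t=\log e_\lambda(V_t,S_t)$. The denominator in (5) lies in $[\exp(-\lambda\bar c(s)),1]$, so $|Y_t|\le\lambda\bar c(S_t)$. Given the past and $q_t$, the seed $S_t$ has law $p_0$, and $Y_t$ has mean $F(\lambda)-\lambda W(q_t)$ by the calculation of (7).

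Let $\sigma$ be the first time that $\sum_{i\le t}Y_i\ge B:=\log(2^j/\alpha)$. Then $\tau^*_\alpha\le\sigma$. For an integer $\ell\ge1$, put $N=\min\{\sigma,\ell\}$. Optional stopping and (6) give

$$
\mathbb E\sum_{t\le N}Y_t=\mathbb E\sum_{t\le N}\big(F(\lambda)-\lambda W(q_t)\big)\ge\mu\,\mathbb EN-\lambda b .
$$

The sum up to time $N-1$ is less than $B$. So for every $u>0$,

$$
\sum_{t\le N}Y_t\le B+\lambda u+\lambda\sum_{t\le N}(\bar c(S_t)-u)_+ .
$$

The last sum has expectation $\theta_u\mathbb EN$, where $\theta_u=\mathbb E(\bar c(S)-u)_+\to0$ as $u\to\infty$. Combine the two displays and let $\ell\to\infty$. For large $u$ we obtain

$$
\mathbb E\tau^*_\alpha\le\frac{\log(2^j/\alpha)+\lambda(u+b)}{\mu-\lambda\theta_u}.
$$

Divide by $\log(1/\alpha)$, let $\alpha\to0$, and then let $u\to\infty$. The limit superior is at most $1/(F(\lambda_j)-\lambda_jD)$. By (3), $F$ is Lipschitz with constant $\mathbb E\,\bar c(S)$. Letting $\lambda_j$ approach a slope at $D$ gives the bound $1/R$. ∎

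## C Proof of Theorem 4.5

*Proof.* Apply Lemma F.1 at each prefix $x$, with $a(v,s)=\lambda c_x(v,s)+\Phi(xv)$. It shows that $\mathbb E\,e_x(v,S_x)\le1$ for all $v$. It also shows that $\kappa_x(v\mid s)=\nu_x(v)e_x(v,s)$ is a channel with output law $\nu_x$, and that

$$
\Phi(x)=I(\kappa_x)+\lambda d(\kappa_x)+\sum_v\nu_x(v)\Phi(xv). \tag{12}
$$

Here $I$ and $d$ refer to the anchor at $x$.

*Achievability.* The seeds along a fixed text are independent. Hence the generator satisfies (2), and the product $E_T$ is an e-value. Fix a model $Q$. The event $\{V_{<t}=x\}$ is independent of $S_x$, so

$$
\mathbb E\big[\log e_x(V_t,S_x)\mid V_{<t}=x\big]=\Phi(x)-\lambda W_x(q_x)-\sum_vq_x(v)\Phi(xv).
$$

Average over $x$ and sum over $t$. The $\Phi$ terms telescope, leaving $\mathbb E_Q\log E_T=\Phi(\varnothing)-\lambda\mathcal W(Q)$.

*Converse.* Let $q_{x,g}$ be the distribution that Lemma A.2 builds from $\kappa_x$. Draw independent Gumbel vectors $G^1,\dots,G^T$. Let $Q_G$ be the random model that uses $q_{x,G^t}$ at each prefix $x$ of length $t-1$. Run any online watermark on $Q_G$.

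Since the generator is online, $G^t$ is independent of $(K,V_{<t})$. So, conditionally on $V_{<t}=x$, it is still a Gumbel vector independent of $K$. By (2), $V_t$ then has law $q_{x,G^t}$ given $G^t$. Lemma A.2, applied under this conditioning with $Z=K$, shows that $V_t$ has conditional law $\nu_x$ and that

$$
I(K;V_t\mid V_{<t}=x)\le I(\kappa_x),\qquad \mathbb E\big[W_x(q_{x,G^t})\mid V_{<t}=x\big]\le d(\kappa_x).
$$

Lemma A.1 and the chain rule give $\mathbb E\log E_T\le I(K;V_{\le T})=\sum_tI(K;V_t\mid V_{<t})$. Together with (12), this yields

$$
\mathbb E\big[\log E_T+\lambda\mathcal W(Q_G)\big]\le\sum_{t\le T}\mathbb E\big[\Phi(V_{<t})-\Phi(V_{\le t})\big]=\Phi(\varnothing).
$$

The infimum over models is at most this average over $G$. ∎

## D Proof of Theorem 4.7

*Proof.* **Upper bound in (9).** Let $Q$ use the same $q$ at every prefix. By Lemma A.1, $\mathbb E\log E_T\le H(V_{\le T})=TH(q)$. Also $\mathcal W(Q)=TW(q)$. Take the infimum over $q$.

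**Lower bound in (9).** Split the text into $\lceil T/k\rceil$ blocks of length at most $k$. For each block, the key contains a fresh Gumbel vector $G$ indexed by the possible contents of the block. At the start of the block, the generator uses its lookahead to compute the conditional law $q$ of the whole block. It outputs $Y=\arg\max_y\{\log q(y)+G_y\}$, which is distortion-free by (4).

Put $\beta=2+k\log n$, and score a block $y$ by

$$
e(y,G)=\frac1{2\beta}\exp\Big(G_y-\frac{|G_y|}\beta\Big).
$$

The Gumbel density is at most $\exp(-u)$, so $\mathbb E\,e(y,G)\le\int\frac1{2\beta}\exp(-|u|/\beta)\,du=1$ for each fixed $y$. The product over blocks is therefore an e-value.

Under the watermark, $G_Y=M-\log q(Y)$ with $M$ standard Gumbel. Hence $\mathbb EG_Y=\gamma+H(q)$ and $\mathbb E|G_Y|\le2+H(q)\le\beta$. Thus

$$
\mathbb E\log e(Y,G)\ge H(q)+\gamma-1-\log(2\beta)\ge H(q)-\log\beta-2 .
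$$

Summing over blocks gives $\mathbb E_Q\log E_T\ge H(V_{\le T})-\lceil T/k\rceil(\log\beta+2)$. The bound follows because, by the chain rule,

$$
H(V_{\le T})+\lambda\mathcal W(Q)=\mathbb E_Q\sum_{t\le T}\big(H(q_{V_{<t}})+\lambda W(q_{V_{<t}})\big)\ge T\bar F(\lambda).
$$

**Proof of (10).** By convexity, $z\log z\le\lambda(z-1)_+$ on $[0,n]$. Averaging this over $z=nq(v)$, $v\in\mathcal V$, gives $\log n-H(q)\le\lambda W(q)$, with equality for uniform $q$. So $\bar F(\lambda)=\log n$. Note also that a point mass has $\lambda W=\log n$.

We build a random model that does not depend on the text. Divide the positions into $P=\lfloor T/(k+m)\rfloor$ periods of length $k+m$ and a remainder. In each period, independently, draw $N$ uniformly from $\{1,\dots,m\}$. At positions $k+1,\dots,k+N$ of the period, use point masses at independent uniform tokens. Everywhere else, use the uniform distribution. Then $\mathbb E[\lambda\mathcal W(Q)]=P\,\mathbb EN\log n$.

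Fix a watermark with lookahead $k$ and a period. Let $Y$ be the last $m$ tokens of the period, and let $Z$ consist of the key and all text before the period. While producing that text, the generator read at most $k-1$ positions into the period. So $Z$ is independent of $N$ and of the forced tokens. Since $Y$ almost surely begins with the forced tokens,

$$
\mathbb P(Y=y,N=j\mid Z)\le\min\Big\{r(y),\frac{n^{-j}}m\Big\},\qquad r(y):=\mathbb P(Y=y\mid Z).
$$

For $r(y)>0$, put $z_{y,j}=(m\,r(y)\,n^j)^{1/2}$. This is a geometric sequence in $j$ with ratio $\sqrt n$. Therefore

$$
\mathbb E[z_{Y,N}\mid Z]\le\sum_yr(y)\sum_j\min\{z_{y,j},z_{y,j}^{-1}\}\le\frac2{1-n^{-1/2}}<7 .
$$

Jensen's inequality gives $\mathbb E\log(m\,r(Y)\,n^N)\le2\log7<4$. Equivalently,

$$
H(Y\mid Z)\ge\mathbb EN\log n+\log m-4 .
$$

By the chain rule, $H(V_{\le T}\mid K)$ is at least the sum of these conditional entropies over the $P$ periods. Lemma A.1 gives $\mathbb E\log E_T\le T\log n-H(V_{\le T}\mid K)$. Adding the mismatch,

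$$
\mathbb E\big[\log E_T+\lambda\mathcal W(Q)\big]\le T\log n-P(\log m-4).
$$

The infimum over models is at most this average. ∎

## E Proofs for Section 5

*Proof of Proposition 5.1.* The sum defining $\eta$ increases continuously and strictly from $0$ to $1-p_0(1)$ on $[0,p_0(2)]$. So $\eta$ is well defined, and $\eta<p_0(1)<1-D$. Moreover, $\sum_s\min\{p_0(s),\eta\}=D+\eta$. Hence

$$
\nu(v)=\frac{(p_0(v)-\eta)_+}{1-D-\eta}
$$

is a probability vector. Let $e$ be the function displayed in the proposition. For each $s$ it is proportional to $\exp(-\lambda c(v,s))$, and

$$
\sum_v\nu(v)e(v,s)=\frac{\eta+(p_0(s)-\eta)_+}{\max\{p_0(s),\eta\}}=1 .
$$

So $e$ has the form (5). For every $v$,

$$
\sum_sp_0(s)e(v,s)=D+\eta+(1-D-\eta)\min\{1,p_0(v)/\eta\}\le1 .
$$

By Lemma F.1, the channel $\kappa=\nu e$ minimizes $I+\lambda d$. Since $\nu$ is supported where $p_0>\eta$, this channel has $\mathbb P(V=S)=\sum_sp_0(s)\nu(s)e(s,s)=1-D$. It therefore attains $R(D)$, with slope $\lambda$. Finally, $R(D)=I(\kappa)=\mathbb E\log e(V,S)$, which is the stated formula. ∎

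*Proof of Proposition 5.2.* The cost is nonnegative, vanishes at the maximizing token, and is integrable. For any coupling with $V\sim q$, (4) gives

$$
\mathbb E\,c(V,S)=\mathrm{KL}(q\|p)+\gamma-\mathbb E[\log q(V)+S_V].
$$

The last expectation is at most $\mathbb E\max_v\{\log q(v)+S_v\}=\gamma$, with equality for Gumbel-max sampling. In (5), the term $\max_u\{\log p(u)+s_u\}$ cancels between numerator and denominator. ∎

*Proof of Corollary 5.3.* Take $p_0$ to be the law of $Z$, and put $c(v,z)=\max_u\log e(u,z)-\log e(v,z)$. With $A=\mathbb E\max_u\log e(u,Z)$, the hypothesis on the coupling says that $J(q)=A-W(q)$. Theorem 4.5 with $T=1$ and $\lambda=1$ gives

$$
\sup_{J'}\inf_q\{J'(q)-J(q)\}=F(1)-A,
$$

which is the stated value by (3). For $X=\sum_v\nu(v)e(v,Z)$ we have $\mathbb E[-\log X]\ge1-\mathbb EX\ge0$, and $\mathbb E[-\log X]=0$ exactly when $X=1$ almost surely. ∎

## F Useful Claims

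The following facts are classical (Blahut, 1972; Csiszár, 1974). We prove them in the form used above.

**Lemma F.1.** *Let $S\sim p_0$, and let $a(v,S)$ be integrable for each $v$. For $\nu\in\Delta(\mathcal V)$, put*

$$
\phi(\nu)=\mathbb E\Big[-\log\sum_v\nu(v)\exp(-a(v,S))\Big],\qquad e^\nu(v,s)=\frac{\exp(-a(v,s))}{\sum_u\nu(u)\exp(-a(u,s))},
$$

*and $\kappa^\nu(v\mid s)=\nu(v)e^\nu(v,s)$.*

*(i) The function $\phi$ attains its minimum. A vector $\nu$ is a minimizer if and only if $\mathbb E\,e^\nu(v,S)\le1$ for all $v$. In that case $\kappa^\nu$ has output law $\nu$.*

*(ii) We have $\min_\kappa\{I(\kappa)+\mathbb E\,a(V,S)\}=\min_\nu\phi(\nu)$. Up to null sets, the minimizing channels are the $\kappa^\nu$ with $\nu$ a minimizer of $\phi$.*

*(iii) The minima defining $W(q)$ and $R(D)$ are attained. For $0<D<D_{\max}$, the function $R$ is positive and continuous at $D$, and it has a slope $\lambda>0$. Every channel attaining $R(D)$ minimizes $I+\lambda d$ for every slope $\lambda$ at $D$.*

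*Proof.* (i) The integrand is bounded in absolute value by $\max_v|a(v,S)|$, so $\phi$ is continuous on the simplex and attains its minimum. For any $\nu$ and $\nu'$,

$$
\phi(\nu)-\phi(\nu')=\mathbb E\log\sum_v\nu'(v)e^\nu(v,S).
$$

If $\mathbb E\,e^\nu(v,S)\le1$ for all $v$, this is nonpositive by Jensen's inequality. Conversely, let $\nu$ be a minimizer, and let $\nu'$ mix $\nu$ with the point mass at $v$, giving the latter weight $\epsilon\le\frac12$. Then

$$
\mathbb E\big[\epsilon^{-1}\log(1-\epsilon+\epsilon\,e^\nu(v,S))\big]\le0 .
$$

The integrand is at least $-2\log2$, and it tends to $e^\nu(v,S)-1$ as $\epsilon\to0$. Fatou's lemma gives $\mathbb E\,e^\nu(v,S)\le1$. Since $\sum_v\nu(v)e^\nu(v,s)=1$, equality holds on the support of $\nu$. So $\kappa^\nu$ has output law $\nu$.

(ii) If $\kappa$ has output law $\nu$, expanding the logarithm shows that

$$
I(\kappa)+\mathbb E\,a(V,S)=\phi(\nu)+\mathbb E\,\mathrm{KL}\big(\kappa(\cdot\mid S)\,\|\,\kappa^\nu(\cdot\mid S)\big).
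$$

The claim follows from this identity and (i).

(iii) Channels form a closed, bounded and convex subset of $L^2(p_0)^n$, so they form a weakly compact set. The functionals $I$ and $d$ are convex, and they are norm-continuous on this set by dominated convergence. Hence they are weakly lower semicontinuous. The output law is weakly continuous. Both feasible sets are nonempty, so both minima are attained.

A channel with $I(\kappa)=0$ has $d(\kappa)\ge D_{\max}$, so $R(D)>0$. The function $R$ is finite, convex and nonincreasing on $[0,\infty)$. It is therefore continuous at $D>0$ and has a subgradient $-\lambda\le0$ there. This gives

$$
F(\lambda)=\min_{D'\ge0}\{R(D')+\lambda D'\}=R(D)+\lambda D .
$$

We have $\lambda>0$ because $F(0)=0<R(D)$. Finally, for any slope $\lambda$, a channel attaining $R(D)$ has $I+\lambda d\le R(D)+\lambda D=F(\lambda)$. ∎
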